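# How Deep Must Degree Smoothing Go? A Sharp Depth Threshold for Message-Passing Clustering in the Two-Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing is the basic operation of graph neural networks (GNNs). Li et al. recently used it without features or training: their method ASCENT repeatedly averages node degrees, and in an example the averages line up with the clusters. We study this effect in the symmetric stochastic block model with $N$ nodes and mean degree $d$.

(i) For any fixed number of clusters and $1+\Omega(1)\le d\le N^{o(1)}$, no rule of depth at most $(1-\varepsilon)\log_dN$ asymptotically beats guessing. This holds even with node identifiers, random features, unbounded messages and $N^{\varepsilon/32}$ bits of arbitrary global information. Tree couplings stop at half this depth.

(ii) For two clusters and logarithmic degree above the exact-recovery threshold, the averaged degrees classify every node from depth $(1+\varepsilon)\log_dN$ onward, with high probability.

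(iii) For two clusters and constant degree above the Kesten–Stigum threshold, $\log_dN$ is again the critical depth when identifiers are allowed. A deterministic featureless rule beats guessing there at a larger, still logarithmic, depth.

## 1 Introduction

Graph clustering divides the nodes of a graph into groups with many internal edges. Spectral methods do this by a global eigen-decomposition. GNNs do it by exchanging messages along edges, and their basic resource is the number of exchanges, or depth.

Li et al. [1] combine the two. Their method ASCENT starts from the degree vector $\mathbf d$ and applies the mean aggregator
$$\tau^{(0)}=\mathbf d,\qquad \tau^{(l)}=\hat D^{-1}\hat A\,\tau^{(l-1)},\tag{1}$$
where $\hat A=A+I$ is the adjacency matrix with self-loops and $\hat D$ is its degree matrix. They use $\tau^{(L)}$ only to regularize a Laplacian. However, their Figure 1 shows that on the karate club graph $\tau^{(l)}$ itself tends to separate the two clusters before it flattens out.

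Their analysis does not explain this, and no statement about all graphs can, because (1) is constant on regular graphs. The natural test is the symmetric block model, where all clusters have the same degree distribution.

**Related Analysis of Depth.** Table 1 lists the closest results known to us. Averaging has been shown to work when each node starts from a random sign [2]. Lower bounds treat fixed depth [3] or couple neighborhoods with independent trees [4]. Such a coupling fails once neighborhoods contain $\sqrt N$ nodes, which happens at depth $\frac12\log_dN$.

*Table 1. Depth results for symmetric block models. Our positive results are for two clusters, and $\lambda$ is defined in Section 3.*

| | Input | Result | Depth |
|---|---|---|---|
| Becchetti et al. [2] | random signs | recovery | $O(\log N)$ |
| Keriven et al. [3] | constant | failure | fixed |
| Kanade et al. [4] | random features | failure | tree-like range |
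| **Theorem 4.2** | identifiers, random features, global bits | failure | $(1-\varepsilon)\log_dN$ |
| **Theorem 4.4** | degrees | exact recovery, $d\asymp\log N$ | $(1+\varepsilon)\log_dN$ |
| **Theorem 5.1** | degrees | weak recovery, fixed $d\lambda^2>1$ | $(1+\varepsilon)\log_{d\lambda^2}N$ |
| **Proposition 5.2** | identifiers | weak recovery, fixed $d\lambda^2>1$ | $(1+\varepsilon)\log_dN$ |

**Present Analysis & Extension.** We answer three questions.

- **Q1**: How many layers does any message-passing architecture need?
- **Q2**: Do the smoothed degrees (1) reveal the clusters, and how soon?
- **Q3**: Can a deterministic featureless network reach the detection threshold at constant degree?

For **Q1**, we prove that the depth must reach the typical distance $\log_dN$, to first order. Below that depth, the whole view of a typical node is almost independent of every short summary of the graph. For **Q2**, we prove that with two clusters and logarithmic degree, (1) meets this bound throughout the exact-recovery regime. Training, width and global pooling of limited size therefore cannot improve its leading-order depth. For **Q3**, we give such a network for two clusters, based on non-backtracking walks.

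Section 2 reviews related work and Section 3 fixes the setting. Section 4 answers **Q1** and **Q2**, and Section 5 answers **Q3**. Section 6 discusses limitations. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Recovery Thresholds and Message Passing

For two clusters, the thresholds for exact recovery [5, 6] and weak recovery [7–9] are known. Spectral algorithms attain them [10–13], but use global computation.

Our readout for (1), the sign of the latest change, is due to Becchetti et al. [2]. In their protocol the random start breaks the symmetry between clusters. In (1) the start is a function of the graph, so the symmetry must be broken by the graph's own fluctuations. Chen et al. [14] found experimentally that trained GNNs with degree inputs and non-backtracking operators come close to the detection threshold. Kawamoto et al. [15] gave a mean-field analysis of untrained GNNs. The depth analyses in [16–18] assume informative node features, which we exclude.

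### 2.2 Sources of the Techniques

Lemma 4.1 builds on Shearer's inequality, as used for read-$k$ families [19], and on the idea of round elimination from communication complexity [20]. Some limit on adaptivity is necessary in that lemma. Benjamini, Schramm and Wilson [21] compute a balanced function of $n$ bits while reading each bit with probability $n^{-1/2+o(1)}$.

The upper bounds use leave-one-out analysis [11, 12], Chatterjee's coupling method for fluctuation lower bounds [22], and the non-backtracking spectrum [10].

## 3 Problem Statements & Preliminaries

**Definition 3.1 (Symmetric Block Model).** Fix $K\ge2$. The nodes $V=\{1,\dots,N\}$ receive independent uniform labels $\sigma_v\in\{1,\dots,K\}$. Given the labels, each pair is independently an edge of $G$ with probability $p$ if its labels agree and $q<p$ otherwise. Put $d=N(p+(K-1)q)/K$. For $K=2$ we use labels $\pm1$ and put $\lambda=(p-q)/(p+q)$.

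The **accuracy** of an output $(f_v)$ is $\mathrm{AC}=\max_\pi\frac1N|\{v:f_v=\pi(\sigma_v)\}|$, where $\pi$ ranges over permutations of the labels. Guessing gives $1/K+o(1)$.

Let $\mathcal B_L(v)$ be the set of nodes within distance $L$ of $v$. Let $\mathrm{view}_L(v)$ consist of $v$ and all edges that touch $\mathcal B_L(v)$, with node names included.

**Definition 3.2 (Depth-$L$ Rule).** A rule of depth $L$ with $S$ global bits outputs $f_v=f(\mathrm{view}_L(v),\Gamma)$. Here $f$ is arbitrary, and $\Gamma$ is any function of $(G,\sigma)$ with at most $2^S$ values. Both may depend on a random seed independent of $(G,\sigma)$.

This covers $L$-layer message-passing networks of any width, with degrees, identifiers or random features as inputs. At finite precision, $\Gamma$ can hold pooled statistics, $K$Means centers, weights trained on the same graph, and a few true labels.

We write "whp" for probability $1-o(1)$, and $c,C$ for positive constants that do not depend on $N$. Unmarked norms are Euclidean or operator norms, and $I(\cdot\,;\cdot)$ is mutual information in bits.

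## 4 Proposed Analysis of the Critical Depth

### 4.1 A Lower Bound for Every Architecture

We start with a statement about product spaces. An **$r$-round procedure** reads coordinates of a random vector in $r$ batches. Each batch is a deterministic function of the values read before. Its **transcript** is everything it has read.

**Lemma 4.1.** *Let $0<\beta\le1$ and $S\ge1$. Let $X$ have at most $N^2$ independent finite-valued coordinates, and let $\Gamma$ be any random variable with at most $2^S$ values. Consider $N$ procedures with $r$ rounds each. Suppose that, with probability at least $1-1/N$, no coordinate is read by more than $N^{1-\beta}$ of them. Then the transcript $\mathrm{tr}_v$ of an independently and uniformly chosen procedure $v$ satisfies*
$$I(\Gamma;\,v,\mathrm{tr}_v)\le C_\beta^{\,r}\,S\,N^{-\beta/4}.$$

The proof, in Appendix A, removes one round at a time at the price of sampling more procedures.

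Exploring a ball takes about $L$ rounds, which is too many for the factor $C_\beta^r$. We therefore resample the graph in small parts. A short path meets each part only a bounded number of times, so each part can be explored in a bounded number of rounds. Appendix B turns this into the following answer to **Q1**.

**Theorem 4.2.** *Fix $K\ge2$, $0<\varepsilon<1$ and $d_0>1$. Assume $d_0\le d=N^{o(1)}$ and $L\le(1-\varepsilon)\log_dN$. Let $\Gamma$ take at most $2^S$ values, with $S\ge1$. For an independent uniform node $v$, put $Z=(\sigma_v,\mathrm{view}_L(v))$.*

*Then the law of $(\Gamma,Z)$ is within total variation distance $C\sqrt S\,N^{-\varepsilon/32}$ of the product of its marginals. Consequently, every rule of depth $L$ with $S$ global bits satisfies*
$$\mathbb E\,\mathrm{AC}\le \frac1K+C\sqrt S\,N^{-\varepsilon/32}.$$

The theorem places no limit on the strength of the clusters. It holds even when $q=0$.

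### 4.2 Smoothed Degrees Attain the Bound

In this subsection we assume
$$K=2,\quad p=\frac{a\log N}N,\quad q=\frac{b\log N}N,\quad b>0,\quad \sqrt a-\sqrt b>\sqrt2,\tag{2}$$
with $a,b$ fixed. If the last inequality is reversed, no algorithm achieves exact recovery [5, 6].

Let $P=\hat D^{-1}\hat A$ and let $\lambda_2$ be its second largest eigenvalue. Let $\phi$ be the spectral projection of $\sigma$ onto the corresponding eigenspace, which whp is a line. Expanding (1) gives
$$\tau^{(t)}=c_1\mathbf 1+c_2\lambda_2^t\,\phi+z^{(t)},\tag{3}$$
where $z^{(t)}$ lies in the span of the other eigenvectors. The constant $c_1$ is the over-smoothed limit.

**Lemma 4.3.** *Assume (2). Fix $\gamma>0$ and any labeling with $|\sum_v\sigma_v|\le N^{2/3}$. Then whp:*

1. *$\lambda_2=\lambda+o(1)$, and $c\le\sigma_v\phi_v\le C$ for all $v$;*
2. *$|c_2|\ge N^{-1/2}/\log N$;*
3. *$\|z^{(t)}\|_\infty\le N^{2\gamma}(d^{-1/2}\log d)^t$ for all $t\ge0$.*

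Part 2 is the symmetry breaking. It holds even for clusters of exactly equal size. Appendix C gives the proof.

**Theorem 4.4 (Main Theoretical Result).** *Assume (2) and fix $0<\varepsilon<1$.*

1. *Every rule of depth at most $(1-\varepsilon)\log_dN$ with at most $N^{\varepsilon/32}$ global bits has $\mathbb E\,\mathrm{AC}=\frac12+o(1)$.*
2. *Whp there is $s\in\{\pm1\}$ such that, for all nodes $v$ and all $L\ge(1+\varepsilon)\log_dN$,*
$$\operatorname{sign}\big(\tau_v^{(L)}-\tau_v^{(L+1)}\big)=\operatorname{sign}\big(\tau_v^{(L)}-c_1\big)=s\,\sigma_v .$$

*Proof.* Part 1 follows from Theorem 4.2. For part 2, the labeling whp satisfies the hypothesis of Lemma 4.3. Take $\gamma=\varepsilon/8$. For all $L\ge(1+\varepsilon)\log_dN$,
$$\frac{\|z^{(L)}\|_\infty}{|c_2|\lambda_2^L}\le N^{1/2+2\gamma}\log N\,\Big(\frac{\log d}{\lambda_2\sqrt d}\Big)^L\le N^{-\varepsilon/4+o(1)}.$$
So (3) gives, uniformly in $v$ and $L$,
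$$\tau^{(L)}_v-c_1=c_2\lambda_2^L(\phi_v+o(1)),\qquad \tau_v^{(L)}-\tau_v^{(L+1)}=c_2\lambda_2^L\big((1-\lambda_2)\phi_v+o(1)\big).$$
Take $s=\operatorname{sign}c_2$. ∎

This answers **Q2**. In exact arithmetic, further smoothing shrinks the gap between the two clusters but never mixes them again.

## 5 Extension to Constant Degree

We now assume
$$K=2,\quad p=a/N,\quad q=b/N,\quad a>b>0,\quad d\lambda^2>1,\tag{4}$$
with $a,b$ fixed. The last inequality is the Kesten–Stigum condition. Without it, no algorithm beats guessing [7].

### 5.1 The Presented Algorithm

Let $x_v^{(t)}$ count the non-backtracking walks of length $t$ from $v$. With $D=\operatorname{diag}(\mathbf d)$, these counts obey a message-passing recursion.

> **Algorithm 1.** Input: a graph $G$ and a depth $L\ge2$.
> 1. Set $x^{(1)}=\mathbf d$ and $x^{(2)}=A\mathbf d-\mathbf d$.
> 2. For $t=2,\dots,L$, set $x^{(t+1)}=Ax^{(t)}-(D-I)x^{(t-1)}$.
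> 3. Output $f_v=+1$ if $x_v^{(L+1)}x_v^{(L-1)}\ge(x_v^{(L)})^2$, and $f_v=-1$ otherwise.

Each node thus tests whether its walk counts are log-convex at length $L$. The test cancels the leading exponential term without knowing its growth rate.

### 5.2 Extended Theoretical Analysis

**Theorem 5.1.** *Assume (4), fix $\varepsilon>0$, and let $L=\lceil(1+\varepsilon)\log N/\log(d\lambda^2)\rceil$. The accuracy of Algorithm 1 converges in probability to a constant larger than $\frac12$.*

This answers **Q3**. In the proof (Appendix D) the leaves break the symmetry. Moving a leaf changes the walk counts but preserves the nonzero non-backtracking eigenvalues.

The depth in Theorem 5.1 exceeds $\log_dN$ by a constant factor. The next result, proved in Appendix E, shows that Theorem 4.2 is nevertheless sharp for the rules it covers.

**Proposition 5.2.** *Assume (4). There is $\delta>0$ such that, for each $0<\varepsilon<1$, some rule of depth at most $(1+\varepsilon)\log_dN$ has $\mathbb E\,\mathrm{AC}\ge\frac12+\delta-o(1)$. The rule uses identifiers, unbounded messages and the parameters $a,b,N$, but no global bits.*

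### 5.3 Complexity Analysis

Recursion (1) and Algorithm 1 each take $O(L(N+|E|))$ arithmetic operations and store $O(1)$ numbers per node.

At $L=\lceil(1+\varepsilon)\log_dN\rceil$, the differences in Theorem 4.4 have size at least $N^{-1/2-o(1)}$. Since $P$ does not increase the sup norm, rounding errors accumulate at most additively. Hence $O(\log N)$ bits per number suffice for (1).

## 6 Conclusion

In the two-block regimes (2) and (4), the critical depth of message-passing clustering is $\log_dN$. In regime (2) it is attained by the degree smoothing inside ASCENT, with no eigen-decomposition. Three limitations remain.

**Narrow Networks at Constant Degree.** We do not know whether a featureless network with short messages can improve on the depth of Algorithm 1.

**More Clusters and Heterogeneous Degrees.** The lower bound allows any fixed $K$, but the upper bounds are proved only for $K=2$. Degree-corrected models are not treated.

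**Informative Attributes.** Features correlated with the labels at all nodes fall outside Definition 3.2 and can make shallow networks useful.

## Appendix A. Proof of Lemma 4.1

Put $M_*=N^{\beta/2}$, $k=\lceil6/\beta\rceil$ and $m=16k^2$. Sample procedures $v_1,v_2,\dots$ uniformly, independently of each other and of $(X,\Gamma)$. Let $\mathcal F_j(M)$ record $v_1,\dots,v_M$ and everything they read in their first $j$ rounds. Define
$$a_j(M)=I(\Gamma;\mathcal F_j(M))/S\in[0,1].$$
Then $a_0(M)=0$.

**Claim.** If $j\ge1$ and $mM\le M_*$, then
$$a_j(M)\le a_{j-1}(mM)+\frac km\,a_j(mM)+\frac2N.\tag{5}$$

*Proof.* Split the first $mM$ sampled procedures into $m$ groups of size $M$. Condition on a value of $\mathcal H=\mathcal F_{j-1}(mM)$. This fixes some coordinates of $X$ and leaves the others independent. It also determines the set $J_l$ of unfixed coordinates that group $l$ reads in round $j$. Let $J=\bigcup_lJ_l$, and let $\kappa\le m$ be the largest number of sets $J_l$ that share a coordinate.

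Order $J$. Under the conditional law, put $\iota_e=H(X_e)-H(X_e\mid\Gamma,(X_{e'})_{e'\in J,\,e'<e})\ge0$. Independence and the chain rule give $I(\Gamma;X_J)=\sum_{e\in J}\iota_e$. Since conditioning reduces entropy, they also give $I(\Gamma;X_{J_l})\le\sum_{e\in J_l}\iota_e$. Hence $\sum_lI(\Gamma;X_{J_l})\le\kappa\, I(\Gamma;X_J)$. Averaging over $\mathcal H$ yields
$$\sum_{l=1}^m I(\Gamma;X_{J_l}\mid\mathcal H)\le kS\,a_j(mM)+mS\,\mathbb P(\kappa>k).$$

The pair $(\mathcal H,X_{J_l})$ determines the first $j$ rounds of group $l$. So each term on the left is at least $S\,(a_j(M)-a_{j-1}(mM))$.

Finally, condition on $X$ and take a union bound over coordinates:
$$\mathbb P(\kappa>k)\le 1/N+N^2(M_*N^{-\beta})^k\le2/N.$$
This proves the claim.

We now show that $a_j(M)\le b_j(M):=(16k)^j\sqrt{M/M_*}$. We use induction on $j$ and, for each $j\ge1$, downward induction on $M$. If $mM>M_*$, then $b_j(M)>1$ and there is nothing to prove. Otherwise, since $\sqrt m=4k$, (5) gives
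$$a_j(M)\le\tfrac14b_j(M)+\tfrac14b_j(M)+2/N\le b_j(M).$$
Taking $j=r$ and $M=1$ proves the lemma with $C_\beta=16k$. ∎

## Appendix B. Proof of Theorem 4.2

**Product representation.** For each pair $uw$, let $U_{uw}$ equal $2$, $1$ or $0$ with probabilities $q$, $p-q$ and $1-p$. Put $uw$ in $G$ if $U_{uw}=2$, or if $U_{uw}=1$ and $\sigma_u=\sigma_w$. Then $X=(\sigma,U)$ has at most $N^2$ independent coordinates. Let $\bar G\supseteq G$ consist of the pairs with $U_{uw}\ge1$.

Divide $V$ into $Q=\lceil N^{\varepsilon/32}\rceil$ fixed parts $V_1,\dots,V_Q$ of size at most $2N/Q$. Let $\mathcal I_i$ be the set of coordinates that involve a node of $V_i$.

**A typical event.** For a constant $R$, let $\mathcal E$ be the event that:

- (E1) all degrees of $\bar G$ are at most $6Kd+\log^2N$;
- (E2) $|\mathcal B_L(u)|\le N^{1-2\varepsilon/3}$ for all $u$;
- (E3) no path of length at most $L$ in $G$ contains $R$ nodes of one part.

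We check that $\mathbb P(\mathcal E^c)\le N^{-3}$ for large $R$ and $N$. Property (E1) follows from Chernoff's bound.

For (E2), Chernoff's bound lets us condition on labels whose classes have at most $N/K+N^{2/3}$ nodes. Expected degrees are then at most $d'=d(1+KN^{-1/3})$. A sum $Y$ of independent Bernoulli variables satisfies $\mathbb EY^h\le(\mathbb EY+h)^h$ for integers $h\ge1$. So the sizes $Y_j$ of the spheres around $u$ satisfy
$$\|Y_{j+1}\|_{L^h}\le d'\|Y_j\|_{L^h}+h.$$
For fixed $h$, the $L^h$ norm of $|\mathcal B_L(u)|$ is therefore at most $N^{1-\varepsilon+o(1)}$. Markov's inequality with large $h$ gives (E2).

The expected number of paths that violate (E3) is at most
$$Q\,(L+1)^{R+1}N(Kd)^L(2/Q)^R.$$
Since $d\ge d_0$, we have $(Kd)^L\le N^{C}$. So a large constant $R$ suffices.

**Exploring one part.** Fix $i$ and the values of all coordinates outside $\mathcal I_i$. Call an edge *hidden* if it touches $V_i$. All other edges are known.

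For a node $v$, let $W_j\subseteq\mathcal B_L(v)$ be the set of nodes reachable from $v$ by a path of length at most $L$ with at most $j$ hidden edges. The set $W_0$ is known. For $j=0,\dots,2R$, procedure $v$ performs two rounds:

1. It reads the unknown variables $U_{uw}$ with $u\in W_j$.
2. It reads the unknown labels of $W_j$ and of the $\bar G$-neighbors of $W_j$.

It then knows all edges of $G$ that touch $W_j$. This determines $W_{j+1}$, because every hidden edge on a path defining $W_{j+1}$ starts in $W_j$.

On $\mathcal E$, property (E3) gives $W_{2R}=\mathcal B_L(v)$, so the transcript determines $(\sigma_v,\mathrm{view}_L(v))$. Moreover, $v$ reads a coordinate only if that coordinate involves a node in, or $\bar G$-adjacent to, $\mathcal B_L(v)$. By (E1) and (E2), each coordinate is read by at most $N^{1-2\varepsilon/3+o(1)}\le N^{1-\varepsilon/2}$ procedures.

By Markov's inequality, the conditional probability of $\mathcal E^c$ is at most $1/N$, except for a set of outside values of probability at most $N^{-2}$. For all other values, Lemma 4.1 applies conditionally with $\beta=\varepsilon/2$ and $r=4R+2$.

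**Hybrid argument.** Let $X^0=X$. Obtain $X^i$ from $X^{i-1}$ by resampling the coordinates in $\mathcal I_i$, and keep the original $\Gamma$ throughout. Each $X^i$ has the law of $X$, and $X^Q$ is independent of $\Gamma$.

Condition on the coordinates outside $\mathcal I_i$, which $X^{i-1}$ and $X^i$ share. The conditional law of $(\Gamma,(v,\mathrm{tr}_v(X^i)))$ is the product of the two marginals of $(\Gamma,(v,\mathrm{tr}_v(X^{i-1})))$. Lemma 4.1 and Pinsker's inequality therefore give
$$d_{\rm TV}\big((\Gamma,Z(X^{i-1})),(\Gamma,Z(X^i))\big)\le C\sqrt S\,N^{-\varepsilon/16}+N^{-2}+2N^{-3}.$$
Summing over the $Q$ parts proves the first assertion.

For the second, condition on the seed and append to $\Gamma$ the permutation $\pi$ that attains the accuracy. This adds $O(1)$ bits, and $\mathbb E\,\mathrm{AC}=\mathbb P(f_v=\pi(\sigma_v))$. By symmetry, $\sigma_v$ is uniform and independent of $(v,G)$. Under the product law it is thus independent of $(\Gamma,\pi,\mathrm{view}_L(v))$, so the probability equals $1/K$. ∎

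## Appendix C. Proof of Lemma 4.3

**Spectral facts.** Whp,
$$\Big\|A-\tfrac dN(\mathbf 1\mathbf 1^T+\lambda\sigma\sigma^T)\Big\|\le C\sqrt d,\qquad cd\le\sigma_v(A\sigma)_v\le d_v\le Cd\quad\text{for all }v.\tag{6}$$
The norm bound is [23, Theorem 5.2], and the upper degree bound is Chernoff's. For the lower bound, take $t=\frac12\log(a/b)$. Then $\mathbb E\,e^{-t\sigma_v(A\sigma)_v}\le N^{-(\sqrt a-\sqrt b)^2/2+o(1)}$, and (2) permits a union bound when $c$ is small.

Assume (6). The matrix $P$ is self-adjoint for the inner product $x^T\hat Dy$, and all degrees are of order $d$. So its spectral projections have bounded Euclidean norm. By Weyl's inequality, all eigenvalues except the top two have modulus at most $\rho=C/\sqrt d$.

Applying (6) to $\mathbf 1$ and $\sigma$ gives $\|\mathbf d-d\mathbf 1\|\le C\sqrt{dN}$ and $\|P\sigma-\lambda\sigma\|\le C\sqrt{N/d}$. Hence
$$\lambda_2=\lambda+O(d^{-1/2}),\quad\|\phi-\sigma\|\le C\sqrt{N/d},\quad |c_1-d|+|c_2|\le C\sqrt d,\quad\|z^{(t)}\|\le C\rho^t\sqrt{dN}.\tag{7}$$
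On (6), the same bounds hold for every graph $G-v$. We mark its objects with a superscript $v$.

We use two leave-one-out facts. First, for every vector $x$, on $V\setminus\{v\}$ we have
$$Px=P^vx+\Delta(x),\qquad \Delta(x)_u=A_{uv}\,\frac{x_v-(Px)_u}{\hat d^{\,v}_u}.\tag{8}$$
Here $\|\Delta(x)\|\le C\|x\|_\infty/\sqrt d$ and $\|\Delta(x)\|_1\le C\|x\|_\infty$.

Second, if a set $T$ is determined by $G-v$, then
$$\mathbb P(v\text{ has at least }k\text{ neighbors in }T\mid G-v)\le(e|T|p/k)^k.\tag{9}$$
When using (9), we take $T$ empty if $G-v$ violates its version of (7).

**Part 1.** By (8) and the spectral gap of $P^v$, on $V\setminus\{v\}$ we can write
$$\phi=\beta_v\phi^v+e^v,\qquad\|e^v\|\le C\|\phi\|_\infty/\sqrt d.\tag{10}$$
Since $\|\phi\|_\infty\le C\sqrt N$, (7) gives $\beta_v=1+O(d^{-1/2})$.

The set $T=\{u:|\phi^v_u-\sigma_u|>d^{-1/4}\}$ has at most $CN/\sqrt d$ nodes. By (9) with $k=\lceil d/\sqrt{\log d}\rceil$, whp every $v$ has $o(d)$ neighbors in its set $T$. For these neighbors, $|\phi_u-\sigma_u|\le1+\|\phi\|_\infty$. For the others, $|\phi_u-\sigma_u|\le Cd^{-1/4}+|e^v_u|$. Cauchy–Schwarz then gives, uniformly in $v$,
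$$\lambda_2\hat d_v\phi_v=\phi_v+\sum_{u\sim v}\phi_u=(A\sigma)_v+o(d)(1+\|\phi\|_\infty).$$
Maximizing over $v$ shows that $\|\phi\|_\infty\le C$. Then (6) gives $\sigma_v\phi_v\ge c$. By (10), also $\|\phi^v\|_\infty\le C$.

**Part 2.** Form $G'=G\cup H$, where $H$ contains each non-edge inside the $+1$ class independently, with a common probability of order $N^{-3/2}$. The relative entropy between the laws of $G'$ and $G$ is $O(N^2N^{-3}/p)=O(1/d)$. So (6), (7) and Part 1 hold whp for $G'$, whose objects we mark with primes. Let $h$ be the degree vector of $H$. Whp $\|h\|_1\asymp\sqrt N$.

Since $\hat A'\phi'=\lambda_2'\hat D'\phi'$, every vector $x$ satisfies
$$\phi'^T(\lambda_2\hat D-\hat A)x=(\lambda_2-\lambda_2')\,\phi'^T\hat Dx+\phi'^T(A_H-\lambda_2'D_H)x.\tag{11}$$
The last term is at most $C\sum_vh_v|x_v|$ in modulus. For $x=\phi$ the left side vanishes and $\phi'^T\hat D\phi\ge cdN$. Thus $|\lambda_2-\lambda_2'|\le C/(d\sqrt N)$.

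Next take $x=g:=(\lambda_2-P)^{-1}z^{(0)}$, where the inverse acts on the span of the lower eigenvectors. Then $\|g\|\le C\sqrt{dN}$, and the left side of (11) is $\phi'^T\hat Dz^{(0)}$. Given $G$, we have $\mathbb E h_v\le CN^{-1/2}$, so $\sum_vh_v(|g_v|+|z_v^{(0)}|)$ has mean $O(\sqrt{dN})$. It follows that $\phi'^T\hat D'z^{(0)}=O_P(\sqrt{dN})$.

Now multiply $\mathbf d'=c_1\mathbf 1+c_2\phi+z^{(0)}+h$ by $\phi'^T\hat D'$, which annihilates $\mathbf 1$:
$$c_2'\,\phi'^T\hat D'\phi'-c_2\,\phi'^T\hat D'\phi=\phi'^T\hat D'h+O_P(\sqrt{dN}).$$
The vector $h$ is supported where $\phi'\ge c$, so $\phi'^T\hat D'h\ge cd\sqrt N$. Hence whp $|c_2|+|c_2'|\ge c/\sqrt N$.

Fix $J$ and add edges repeatedly, with probability $N^{-3/2}$ each time, to get $G=G_1\subseteq\dots\subseteq G_J$. The argument applies to every pair of these graphs. So whp at most one of them has $|c_2|<N^{-1/2}/\log N$. Their laws differ by $o(1)$ in total variation, so this event has probability at most $1/J+o(1)$ for $G$. Since $J$ is arbitrary, Part 2 follows.

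**Part 3.** Put $m_t=\|z^{(t)}\|_\infty$ and $\Delta_t=\Delta(z^{(t)})$. By (8), $z^{(t+1)}=P^vz^{(t)}+\Delta_t$ on $V\setminus\{v\}$. We compare $z^{(t)}$ with its analogue $z^{v,t}$ for $G-v$.

Let $\Pi$ be the spectral projection of $P^v$ for an eigenvalue $\nu\in\{1,\lambda_2^v\}$. By (7), $\nu^{-t}z^{(t)}\to0$. We can therefore solve the recursion backward:
$$\Pi z^{(t)}=-\sum_{s\ge t}\nu^{t-s-1}\Pi\Delta_s.$$
The eigenvectors $\mathbf 1$ and $\phi^v$ have bounded entries and norm of order $\sqrt N$. So $\|\Pi\Delta_s\|\le C\|\Delta_s\|_1/\sqrt N\le C\rho^s\sqrt d$, and hence $\|\Pi z^{(t)}\|\le C\rho^t\sqrt d$.

Let $\Pi_0$ project onto the remaining eigenspaces of $P^v$. By (7) and (10),
$$\|\Pi_0z^{(0)}-z^{v,0}\|=\|\Pi_0(A_{\cdot v}-c_2e^v)\|\le C\sqrt d.$$
Solving this component forward and adding the other two gives
$$\|z^{(t)}-z^{v,t}\|\le C\rho^t\sqrt d+\frac C{\sqrt d}\sum_{s<t}\rho^{t-1-s}m_s.\tag{12}$$

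The set $T=\{u:|z_u^{v,t}|>N^\gamma\rho^t\}$ has at most $CdN^{1-2\gamma}$ nodes. Take $k=\lceil2/\gamma\rceil$ in (9). Whp, for all $v$ and all $t\le N$, node $v$ has fewer than $k$ neighbors in this set.

Consider the identity $\hat d_vz_v^{(t+1)}=z_v^{(t)}+\sum_{u\sim v}z_u^{(t)}$. Bound the terms of $v$ and of its neighbors in $T$ by $m_t$. Bound the others using the definition of $T$, Cauchy–Schwarz and (12). This gives
$$m_{t+1}\le\frac{Ck}d\,m_t+CN^\gamma\rho^t+\frac Cd\sum_{s<t}\rho^{t-1-s}m_s.$$

Let $\theta=d^{-1/2}\log d$, so that $\theta\ge2\rho$ for large $N$. We have $m_0\le Cd\le N^{2\gamma}$. If $m_s\le N^{2\gamma}\theta^s$ for all $s\le t$, then
$$\frac{m_{t+1}}{N^{2\gamma}\theta^{t+1}}\le\frac{Ck}{d\theta}+\frac{C}{N^\gamma\theta}+\frac{C}{d\theta^2}<1.$$
This proves Part 3 for $t\le N$. For $t>N$ it follows from (7). ∎

## Appendix D. Proof of Theorem 5.1

Put $\mu=d\lambda$, so that $1<\sqrt d<\mu<d$. For a vector $\xi$ on directed edges, define
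$$(B\xi)_{u\to v}=\sum_{w\sim v,\ w\ne u}\xi_{v\to w},\qquad(\Sigma\xi)_v=\sum_{w\sim v}\xi_{v\to w}.$$
Then $x^{(t)}=\Sigma B^{t-1}\mathbf 1$. Whp all degrees, and hence $\|B\|$ and $\|\Sigma\|$, are at most $N^{o(1)}$.

We use the following results of Bordenave, Lelarge and Massoulié [10]: their Theorem 4, the approximate singular value decomposition in their Propositions 19 and 20, and their lemmas on local structure. For each sufficiently small fixed $\kappa>0$ and $\ell=\lfloor\kappa\log_dN\rfloor$, whp:

- (B1) $B$ has simple real eigenvalues $\nu_1=d+o(1)$ and $\nu_2=\mu+o(1)$. All others have modulus at most $\sqrt d+o(1)$.
- (B2) The three largest singular values of $B^\ell$ are at most $N^{o(1)}$ times $d^\ell$, $\mu^\ell$ and $d^{\ell/2}$, respectively.
- (B3) Every ball of radius $\ell$ has at most one cycle and at most $N^{\kappa+o(1)}$ nodes. In particular, $\|B^t\|\le N^{\kappa+o(1)}$ for $t<\ell$.

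In addition, the balls of radius $\ell+1$ around two given nodes couple whp with independent Poisson$(d)$ Galton–Watson trees. In these trees each edge is *open* with probability $\lambda$. A child copies its parent's label across an open edge and otherwise draws a fresh uniform label.

We also use the Kolmogorov–Rogozin inequality [24]. Suppose each of $n$ independent variables has probability at most $1-c$ in every interval of length $s$. Then their sum has probability $O(s'/(s\sqrt{cn}))$ in every interval of length $s'\ge s$.

**Step 1: expansion.** Let $\Pi_1,\Pi_2$ be the spectral projections for $\nu_1,\nu_2$, and let $\Pi_0=I-\Pi_1-\Pi_2$ have range $\mathcal R$. The space $\mathcal R$ is invariant, and $B$ acts on the quotient by $\mathcal R$ with determinant $\nu_1\nu_2$.

Take a unit vector $\xi\in\mathcal R$ and an orthonormal basis of $\mathcal R^\perp$. Their three images under $B^\ell$ span a volume of at least $\|B^\ell\xi\|(\nu_1\nu_2)^\ell$. This volume is at most the product of the singular values in (B2). So $\|B^\ell|_{\mathcal R}\|\le(\sqrt d+o(1))^\ell$. With (B3), and since $\kappa$ is arbitrary,
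$$\|B^t|_{\mathcal R}\|\le N^{o(1)}(\sqrt d+o(1))^t\quad\text{for all }t.$$

The operator $(B-\nu_1)(B-\nu_2)$ maps into $\mathcal R$, and
$$\Pi_0=\sum_{i,j\ge0}\nu_1^{-i-1}\nu_2^{-j-1}B^{i+j}(B-\nu_1)(B-\nu_2).$$
So the same bound holds for $\|B^t\Pi_0\|$. Also $\Pi_2=(B-\nu_1)(I-\Pi_0)/(\nu_2-\nu_1)$ has norm at most $N^{o(1)}$.

Let $\chi_{u\to v}=\sigma_v$. For $\zeta\in\{\mathbf 1,\chi\}$, any given $t=O(\log N)$ and a uniform node $v$, Markov's inequality shows that whp
$$(\Sigma B^{t-1}\zeta)_v=\nu_1^{t-1}(\Sigma\Pi_1\zeta)_v+\nu_2^{t-1}(\Sigma\Pi_2\zeta)_v+O(N^{o(1)}d^{t/2}).\tag{13}$$

**Step 2: the tree limit.** On the tree, let $X_t$ be $\mu^{-t}$ times the sum of the labels in generation $t$. Let $W_t$ be $d^{-t}$ times the size of that generation. These martingales are bounded in $L^2$ and converge to limits $X$ and $W$. On survival, $W>0$ almost surely.

On survival we also have $X\ne0$ almost surely. Indeed, given a root labeled $+1$, the variable $X$ has mean $1$ and an atom at $0$, so it is not constant. Given generation $t$, the variable $\mu^tX$ is a signed sum of independent copies of it, one for each node. Kolmogorov–Rogozin applies, and the generation size tends to infinity.

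Next, $\delta_0:=\mathbb E[\sigma_{\rm root}\operatorname{sign}X]$ is positive. To see this, take the root label to be $+1$ and write $X=X'+X''$, where $X'\ge0$ is the contribution of the root's open cluster. Given the tree and its open edges, $X''$ is symmetric. Hence $\delta_0\ge\mathbb P(|X''|<X')$.

Here $\mathbb EX'=1$ and $\mathbb EX''=0$. Condition on the root having exactly $n$ children, all joined to it by open edges. For large $n$, the law of large numbers gives $|X''|<X'$ with positive probability.

Now apply (13) at $t=\ell$ and $t=\ell+1$, for a fixed small $\kappa$, and solve the two linear equations. Put
$$\xi=\mu^{-\ell}\nu_2^{\ell-1}\Pi_2\chi,\qquad y=\Sigma\xi,\qquad\alpha=\Sigma\Pi_1\mathbf 1.$$
Under the coupling at a uniform node $v$,
$$y_v=\frac{\nu_1X_\ell-\mu X_{\ell+1}}{\nu_1-\nu_2}+o_P(1)=X+o_P(1),\qquad d^{-\ell}\nu_1^{\ell-1}\alpha_v=W+o_P(1).\tag{14}$$
Moreover $\|\xi\|\le N^{1/2+o(1)}$.

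**Step 3: symmetry breaking.** Reversing all edges turns $\xi$ into a left eigenvector $\check\xi$. Hence
$$\Sigma\Pi_2\mathbf 1=\omega y,\qquad\omega=\frac{\sum_uy_u}{\langle\check\xi,\xi\rangle}.$$
We show that $|\omega|\ge N^{-1/2-o(1)}$ whp.

Fix a set $T$ of $\lfloor\eta N\rfloor$ nodes. Let $s$ be the $\lceil\eta N\rceil$-th largest value of $|y_u|$ outside $T$. By (14) and the two-node coupling, $s\ge\eta$ whp if the constant $\eta$ is small.

Call $w\in T$ *free* if it has degree at most one and no neighbor in $T$. Whp there are at least $cN$ free nodes. Condition on the labels, the set of free nodes, and the graph $G_0$ obtained by deleting their edges. The free nodes then attach independently. Each is isolated with probability at least $c$, and is attached to any given $u\notin T$ with probability at least $c/N$.

Attaching a leaf $w$ to $u$ preserves the nonzero eigenvalues of $B$. The eigenvector extends by $\xi_{u\to w}=0$ and $\xi_{w\to u}=y_u/\nu_2$. So, up to a global sign, $y/s$ is determined by $G_0$ at all non-free nodes, and $y_w=y_u/\nu_2$ at an attached free node.

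Thus $\sum_uy_u/s$ is a constant plus at least $cN$ independent terms. Each term is zero with probability at least $c$, and has modulus at least $1/\nu_2$ with probability at least $c$. Kolmogorov–Rogozin gives $|\sum_uy_u|\ge s\sqrt N/\log N$ whp. Since $|\langle\check\xi,\xi\rangle|\le N^{1+o(1)}$, the bound on $\omega$ follows.

**Step 4: readout.** Suppose the tree at $v$ survives. By (14) and Step 3, whp $\alpha_v\ge N^{-o(1)}$ and $|\omega y_v|\ge N^{-1/2-o(1)}$. We also have $(\mu/\sqrt d)^L\ge N^{(1+\varepsilon)/2}$. So for $\zeta=\mathbf 1$ and $t\in\{L-1,L,L+1\}$, the error in (13) is negligible compared with each main term. Therefore
$$x_v^{(L+1)}x_v^{(L-1)}-(x_v^{(L)})^2=(1+o(1))\,\alpha_v\,\omega y_v\,(\nu_1\nu_2)^{L-2}(\nu_1-\nu_2)^2.$$
Hence whp $f_v=\operatorname{sign}(\omega)\operatorname{sign}(X_\ell)$.

If the tree dies out, then whp $f_v=+1$, and extinction is independent of the root label. The two-node coupling gives a law of large numbers:
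$$\frac1N\sum_v\sigma_vf_v=\operatorname{sign}(\omega)\,\delta_0+o_P(1).$$
So the accuracy converges to $(1+\delta_0)/2$. ∎

## Appendix E. Proof of Proposition 5.2

We use robust recovery [25, 26]. Under (4), there are constants $\rho,\delta>0$ and an algorithm with the following property. After an adversary edits at most $\rho N$ edges of $G$, the output $\hat\sigma\in\{\pm1\}^N$ satisfies $\mathbb E|\langle\hat\sigma,\sigma\rangle|\ge2\delta N$ for large $N$. By relabeling its input at random, we may assume the algorithm is equivariant in law.

**A common subgraph.** Put $\eta=\varepsilon/8$ and $s=\lceil2\eta\log_dN\rceil$. Let $V^*$ be the set of nodes whose sphere of radius $s$ has at least $N^\eta$ nodes. By the Galton–Watson coupling, $V^*$ contains all but $o(N)$ of the nodes whose trees survive. Up to $o(N)$ exceptions, the other nodes lie in small tree components, and each finite tree occurs with its limiting frequency.

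Whp any two nodes of $V^*$ are within distance $(1+5\eta)\log_dN$. Indeed, while $o(N)$ nodes have been explored, a sphere of size at least $N^\eta$ grows by a factor $d+o(1)$. By Chernoff's bound, this fails with probability smaller than any power of $N$. So the sphere reaches size $N^{1/2+\eta}$ within $(\frac12+o(1))\log_dN$ further steps. Two such explorations either meet or have an edge between their last spheres, except with probability $\exp(-bN^{2\eta})$. A union bound over pairs proves the claim.

Membership in $V^*$ is determined at depth $s$. So at depth $(1+5\eta)\log_dN+s\le(1+\varepsilon)\log_dN$, whp every node of $V^*$ knows $V^*$ and $G[V^*]$.

**The rule.** All nodes of $V^*$ build the same graph $G^*$. It consists of $G[V^*]$ and a canonical forest on the remaining identifiers, with the limiting tree frequencies. They run the robust algorithm on $G^*$ with a shared seed and output their own coordinates. All other nodes output $+1$.

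Whp some permutation that fixes $V^*$ pointwise, and depends only on $G$, carries $G^*$ to a graph within $o(N)$ edits of $G$. By equivariance, the outputs on $V^*$ have the same law as if the algorithm had been run on that graph.

Given $G$, the labels of each component can be flipped independently without changing their law. So for any estimator based on $G$, the nodes outside $V^*$ contribute only $o(N)$ to the correlation with $\sigma$, in mean absolute value. Hence $\mathbb E|\sum_v\sigma_vf_v|\ge(2\delta-o(1))N$, as required. ∎

## References

[1] W. Li, X. Li, M. Qin, C. Zhang, W. Zhang, Y. Zhong, J. Hou. Revisiting degree-corrected spectral clustering: a condition-free spectral analysis and extension. arXiv:2607.21435, 2026.

[2] L. Becchetti, A. Clementi, E. Natale, F. Pasquale, L. Trevisan. Find your place: simple distributed algorithms for community detection. arXiv:1511.03927.

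[3] N. Keriven, A. Bietti, S. Vaiter. On the universality of graph neural networks on large random graphs. NeurIPS, 2021.

[4] V. Kanade, E. Mossel, T. Schramm. Global and local information in clustering labeled block models. IEEE Trans. Inf. Theory, 2016.

[5] E. Abbe, A. Bandeira, G. Hall. Exact recovery in the stochastic block model. IEEE Trans. Inf. Theory, 2016.

[6] E. Mossel, J. Neeman, A. Sly. Consistency thresholds for the planted bisection model. STOC, 2015.

[7] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Relat. Fields, 2015.

[8] E. Mossel, J. Neeman, A. Sly. A proof of the block model threshold conjecture. Combinatorica, 2018.

[9] L. Massoulié. Community detection thresholds and the weak Ramanujan property. STOC, 2014.

[10] C. Bordenave, M. Lelarge, L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. Ann. Probab., 2018.

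[11] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. Ann. Statist., 2020.

[12] S. Deng, S. Ling, T. Strohmer. Strong consistency, graph Laplacians, and the stochastic block model. JMLR, 2021.

[13] D. Dong, T. McKenzie. Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802, 2026.

[14] Z. Chen, L. Li, J. Bruna. Supervised community detection with line graph neural networks. ICLR, 2019.

[15] T. Kawamoto, M. Tsubaki, T. Obuchi. Mean-field theory of graph neural networks in graph partitioning. NeurIPS, 2018.

[16] X. Wu, Z. Chen, W. Wang, A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. ICLR, 2023.

[17] R. Wang, A. Baranwal, K. Fountoulakis. Analysis of corrected graph convolutions. arXiv:2405.13987, 2024.

[18] A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.

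[19] D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. Random Struct. Algorithms, 2015.

[20] P. B. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. J. Comput. Syst. Sci., 1998.

[21] I. Benjamini, O. Schramm, D. B. Wilson. Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. STOC, 2005.

[22] S. Chatterjee. A general method for lower bounds on fluctuations of random variables. Ann. Probab., 2019.

[23] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. Ann. Statist., 2015.

[24] B. A. Rogozin. An estimate for concentration functions. Theory Probab. Appl., 1961.

[25] J. Ding, T. d'Orsi, R. Nasser, D. Steurer. Robust recovery for stochastic block models. FOCS, 2021.

[26] S. Mohanty, P. Raghavendra, D. X. Wu. Robust recovery for stochastic block models, simplified and generalized. STOC, 2024.
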